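\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\xh}{\hat{X}}
\newcommand{\mmin}{m_{\min}}
\newcommand{\pimin}{\pi_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{\bf An Elementary Proof of the Error Bound for\\
Covariate Regularized Community Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main theorem of Yan and Sarkar,
which bounds the error of a semidefinite program that clusters a sparse
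network using both its edges and its node covariates. The known proof applies
Grothendieck's inequality twice, and also relies on the inequalities of
Bernstein, Hoeffding, and Hsu, Kakade and Zhang. Ours takes about two pages
and needs only the inequalities of Jensen, Markov and Chebyshev. The noise in
the graph is controlled for all feasible matrices at once by shifting a single
Gaussian integral. The covariates enter through one average of bounded
variables, whose mean and variance are bounded directly. The result is the
original bound with Grothendieck's constant replaced by one.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Community detection asks for the hidden groups behind an observed network.
When the average degree is bounded, the edges cannot reveal every label, and
it is natural to use measurements on the nodes as well. For example, the edges
may confuse two groups that the covariates tell apart, and the reverse may
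happen for another pair. \citet{yan} study a semidefinite program (SDP) whose
objective adds a kernel matrix of the covariates to the adjacency matrix.
Their main theorem bounds its error in terms of a separation that adds up the
two sources cluster by cluster.

The analysis of SDPs on sparse block models goes back to \citet{gv}. They
bound the $\ell_\infty\to\ell_1$ norm of the centered adjacency matrix by
Bernstein's inequality and a union bound over sign vectors, and then pass to
semidefinite matrices by Grothendieck's inequality. \citet{yan} import this
estimate for the graph. For the covariates, they call a node good if it lies
in a ball around its center, and count the other nodes using the tail bound of
\citet{hkz} and Hoeffding's inequality. They then construct a reference kernel
matrix, estimate its $\ell_\infty\to\ell_1$ distance to the observed one, and
apply Grothendieck's inequality again. Later, \citet{feichen} and
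\citet{giraud} obtained exponentially small errors by longer arguments, for
programs that use one source of data. We know of no other proof of the bound
for the combined program.

In this paper, we show that neither source needs the $\ell_\infty\to\ell_1$
norm. A semidefinite matrix is the covariance of a Gaussian vector, so we test
the graph against Gaussian vectors in place of sign vectors. These are
unbounded, but a self-normalized exponential moment is insensitive to that.
For the kernel, the feasible matrices have nonnegative bounded entries, so
one-sided entrywise estimates are enough.

Three ideas are borrowed, and we prove what we use of each. Measuring the
error by the mass outside the diagonal blocks comes from Lemma~1 of
\citet{yan}, which builds on \citet{gv}. The self-normalized moment bound is
Lemma~2.1 of \citet{bercu}; see also \citet{catoni}. The Gaussian shift is the
PAC-Bayesian device that \citet{oliveira}, \citet{cg} and \citet{zhiv} use for
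eigenvalues and operator norms. We have not seen the last two combined to
replace Grothendieck's inequality.

Section~\ref{sec:setup} describes the model and the program.
Section~\ref{sec:main} states the theorem and its three ingredients, and
Section~\ref{sec:disc} discusses the argument. The complete proof is in
Appendices~\ref{app:lemma}--\ref{app:thm}. Appendix~\ref{app:conv}, on which
that proof does not depend, settles two ambiguities in the original statement.

\section{Problem Setup}
\label{sec:setup}
We use the model of \citet{yan}. The nodes $1,\dots,n$ are divided into fixed
clusters $C_1,\dots,C_r$, $r\ge2$, of sizes $m_k=n\pi_k$. The smallest size is
$\mmin=n\pimin$. The adjacency matrix $A$ is symmetric with zero diagonal, and
its entries above the diagonal are independent:
\[
\text{(Graph Model)}\qquad A_{ij}\sim\text{Bernoulli}(B_{k\ell}),
\qquad i\in C_k,\ j\in C_\ell .
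\]
Each node also carries a vector in $\bR^d$:
\[
\text{(Covariate Model)}\qquad Y_i=\mu_k+W_i,\qquad i\in C_k .
\]
The $W_i$ are independent and centered. For $i\in C_k$, the vector $W_i$ has
covariance $\sigma_k^2I_d$ and is sub-gaussian with parameter $\psi_k>0$:
\begin{equation}
\label{eq:subg}
\E e^{\ip{v}{W_i}}\le e^{\psi_k^2\|v\|^2/2}\qquad\text{for all }v\in\bR^d .
\end{equation}
In particular $\sigma_k\le\psi_k$.

\paragraph{Notation}
For matrices, $\ip{M}{N}=\sum_{i,j}M_{ij}N_{ij}$ and $\|M\|_F^2=\ip{M}{M}$. We
write $x_+=\max(x,0)$, and $K_G\ge1$ denotes the real Grothendieck constant.
Table~\ref{tab:not} lists the remaining quantities. The last four depend on
radii $\Delta_1,\dots,\Delta_r$, which appear only in the analysis.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Symbol & Definition & Meaning\\
\hline
$a_k,\ b_k$ & $nB_{kk},\ \ n\max_{\ell\ne k}B_{k\ell}$ & Edge rates inside and out of $C_k$\\
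$\Xi$ & $A-\E A$ & Noise in the graph\\
$g$ & $\frac{2}{n-1}\sum_{i<j}\Var(A_{ij})$ & Size of that noise\\
$d_{k\ell}$ & $\|\mu_k-\mu_\ell\|$ & Distance between centers\\
$f(x)$ & $e^{-\eta x^2}$, \ $\eta>0$ & Gaussian kernel\\
\hline
$s_k$ & $\max_{\ell\ne k}f(d_{k\ell}-\Delta_k-\Delta_\ell)$ & Kernel threshold out of $C_k$\\
$\nu_k$ & $f(2\Delta_k)-s_k$ & Kernel separation of $C_k$\\
$q_k$ & $\exp(-\Delta_k^2/(5\psi_k^2))$ & Tail bound\\
$\pi_0$ & $\sum_k\pi_kq_k+\frac1n\sum_k\sqrt{m_k(\log m_k)/2}$ & Average tail bound plus slack\\
\hline
\end{tabular}
\caption{Quantities in the error bound and its proof.}
\label{tab:not}
\end{table}

\begin{definition}
\label{def:adm}
The radii are \emph{admissible} if $0\le\Delta_k\le d_{k\ell}/4$ for all
$k\ne\ell$, and for each $k$ either $\Delta_k^2\ge d\sigma_k^2/2$ or
$\Delta_k=0$.
\end{definition}

\subsection{Optimization Framework}
Let $K_{ij}=f(\|Y_i-Y_j\|)$ and $\lambda_n=\lambda_0/n$ with $\lambda_0\ge0$.
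The estimator $\xh$ is any maximizer of $\ip{A+\lambda_nK}{X}$ over
\[
\cF=\{X\succeq0:\ 0\le X_{ij}\le1/\mmin,\ \ X\mathbf 1_n=\mathbf 1_n,\ \ \tr(X)=r\}.
\]
Its target is the matrix $X_0\in\cF$ that equals $1/m_k$ on each block
$C_k\times C_k$ and zero elsewhere.

\section{Main Results}
\label{sec:main}
Informally, the squared error of $\xh$ is at most the noise of the two sources
divided by their combined separation,
\[
\gamma=\min_k\,(a_k-b_k+\lambda_0\nu_k).
\]
We first give a deterministic form of this statement. An ideal kernel would
equal one inside each cluster and be at most $s_k$ on pairs leaving $C_k$. For
$i\in C_k$, we record the violation by
\[
R_{ij}=\begin{cases}1-K_{ij},& j\in C_k,\\ (K_{ij}-s_k)_+,& j\notin C_k,\end{cases}
\qquad\text{and put}\qquad \bar R=\frac1{n^2}\sum_{i,j}R_{ij}.
\]

\begin{lemma}
\label{lem:det}
If $\gamma>0$, then
\[
\|\xh-X_0\|_F^2\le\frac{2}{\pimin^2\gamma}
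\Big(\pimin\ip{\Xi}{\xh-X_0}+1+\lambda_0\bar R\Big).
\]
\end{lemma}

The number $\bar R$ does not involve $\xh$, so only the graph term requires a
bound that is uniform over $\cF$. Bounding the two terms gives the theorem.

\begin{theorem}
\label{thm:main}
Let the radii be admissible, $g\ge9$ and $\gamma>0$. If $\pimin=\Theta(1)$, or
more generally if $\mmin\to\infty$, then with probability tending to one as
$n\to\infty$,
\begin{equation}
\label{eq:main}
\|\xh-X_0\|_F^2\le
2\,\frac{6\sqrt g+\lambda_0\big(2\pi_0+\sum_k\pi_k^2(1-f(2\Delta_k))\big)}
{\pimin^2\,\min_k(a_k-b_k+\lambda_0\nu_k)} .
\end{equation}
\end{theorem}

Theorem~1 of \citet{yan} is \eqref{eq:main} with the right side multiplied by
$K_G$, so it follows. As in their statement, $a_k-b_k$ and $\nu_k$ need not be
positive separately.

\begin{remark}[Conventions]
\label{rem:conv}
On three points we read the original statement as its proof does.
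\begin{enumerate}
\item[(i)] The argument of $f$ is a distance. Their Section~2 writes the same
kernel as a function of the squared distance.
\item[(ii)] Their statement is made for ``some'' nonnegative radii, and their
proof takes $\Delta_k=c_k\psi_k\sqrt{5d}$ with $c_k\ge1$.
Definition~\ref{def:adm} covers all these choices, and an admissible choice
always exists. For completely arbitrary radii the bound is false
(Appendix~\ref{app:radii}).
\item[(iii)] Their proof inserts $\psi_k$ into the inequality of \citet{hkz},
whose hypothesis is \eqref{eq:subg}. Their background appendix defines the
sub-gaussian norm through moments, which agrees with this only up to a
constant factor. Appendix~\ref{app:mom} shows that their bound is true under
that definition too.
\end{enumerate}
\end{remark}

\subsection{Result on Sparse Graph}
The next estimate is the only place where a supremum over matrices is
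controlled.

\begin{proposition}[Analysis for graph]
\label{prop:graph}
Let $g>0$. With probability at least $1-50/(ng)-e^{-n/20}$,
\[
\ip{\Xi}{G}\le\tfrac{11}{2}\,n\sqrt g
\qquad\text{for every }G\succeq0\text{ with }\max_iG_{ii}\le1 .
\]
\end{proposition}

\begin{remark}[Comparison with prior work]
Fact~3.2 and Lemma~4.1 of \citet{gv} give the bound $3K_Gn\sqrt g$ for
$g\ge9$. Their failure probability is exponentially small, which
Theorem~\ref{thm:main} does not need. Standard proofs of Grothendieck's
inequality also start from Gaussian variables, and must then truncate or round
them and account for the loss. We do not need that step. The closest argument
that we know is Proposition~4.1 of \citet{cg}, which uses Gaussian shifts and
second moments to bound the operator norm error of a robust estimator of a
mean matrix.
\end{remark}

\subsection{Result on Covariates}

\begin{proposition}[Analysis for covariates]
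\label{prop:cov}
Let the radii be admissible and $\mmin\ge2$. With probability at least
$1-1/(2\log\mmin)$,
\[
\bar R\le2\pi_0+\sum_k\pi_k^2\big(1-f(2\Delta_k)\big).
\]
\end{proposition}

\begin{remark}[Comparison with prior work]
\citet{yan} need a tail bound for $\|W_i\|$. We avoid it. Inside a cluster
the covariance of $W_i$ suffices, and between two clusters we use only the
projection of $W_i$ on the line joining their centers.
\end{remark}

\section{Discussion}
\label{sec:disc}
We have derived the error bound from one deterministic comparison, one
Gaussian integral, and one mean and variance computation. The proof shows
that Grothendieck's constant does not belong in the bound. It also shows what
the constraint $X_{ij}\le1/\mmin$ does. On the diagonal it bounds the fourth
moments of the Gaussian test vector, and off the diagonal it reduces the
kernel to the average $\bar R$. Like the original theorem, ours says nothing
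about the program without this constraint.

\begin{thebibliography}{99}

\bibitem[Bercu and Touati(2008)]{bercu}
Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized
martingales with applications. \emph{Ann. Appl. Probab.} 18, 1848--1869.

\bibitem[Catoni(2012)]{catoni}
Catoni, O. (2012). Challenging the empirical mean and empirical variance: a
deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48,
1148--1185.

\bibitem[Catoni and Giulini(2017)]{cg}
Catoni, O. and Giulini, I. (2017). Dimension-free PAC-Bayesian bounds for
matrices, vectors, and linear least squares regression. arXiv:1712.02747.

\bibitem[Fei and Chen(2017)]{feichen}
Fei, Y. and Chen, Y. (2017). Exponential error rates of SDP for block models:
beyond Grothendieck's inequality. arXiv:1705.08391.

\bibitem[Giraud and Verzelen(2018)]{giraud}
Giraud, C. and Verzelen, N. (2018). Partial recovery bounds for clustering
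with the relaxed $K$-means. arXiv:1807.07547.

\bibitem[Gu\'edon and Vershynin(2016)]{gv}
Gu\'edon, O. and Vershynin, R. (2016). Community detection in sparse networks
via Grothendieck's inequality. \emph{Probab. Theory Related Fields} 165,
1025--1049.

\bibitem[Hsu et~al.(2012)]{hkz}
Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic
forms of subgaussian random vectors. \emph{Electron. Commun. Probab.} 17,
no.~52.

\bibitem[Oliveira(2016)]{oliveira}
Oliveira, R. I. (2016). The lower tail of random quadratic forms with
applications to ordinary least squares. \emph{Probab. Theory Related Fields}
166, 1175--1194.

\bibitem[Pisier(2012)]{pisier}
Pisier, G. (2012). Grothendieck's theorem, past and present. \emph{Bull. Amer.
Math. Soc.} 49, 237--323.

\bibitem[Yan and Sarkar(2021)]{yan}
Yan, B. and Sarkar, P. (2021). Covariate regularized community detection in
sparse graphs. \emph{J. Amer. Statist. Assoc.} 116, 734--745. Statements and
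numbering refer to arXiv:1607.02675, first posted in 2016.

\bibitem[Zhivotovskiy(2021)]{zhiv}
Zhivotovskiy, N. (2021). Dimension-free bounds for sums of independent
matrices and simple tensors via the variational principle. arXiv:2108.08198.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:det}}
\label{app:lemma}
Let $L_k=\sum_{i\in C_k,\,j\notin C_k}\xh_{ij}\ge0$. The rows of $\xh$ sum to
one, so its entries on $C_k\times C_k$ sum to $m_k-L_k$. Since $\xh$ is
stochastic and positive semidefinite, its eigenvalues lie in $[0,1]$. Hence
$\|\xh\|_F^2\le\tr(\xh)=r=\|X_0\|_F^2$, and
\begin{equation}
\label{eq:frob}
\|\xh-X_0\|_F^2\le2r-2\sum_k\frac{m_k-L_k}{m_k}
\le\frac{2}{n\pimin}\sum_kL_k .
\end{equation}
Write $\sum_{\rm in}$ and $\sum_{\rm out}$ for sums over ordered pairs $(i,j)$
in the same cluster and in different clusters. The entries of $\xh$ and $X_0$
lie in $[0,1/\mmin]$, so
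\begin{align}
\ip{\E A}{\xh}&\le\frac1n\sum_k\big(a_k(m_k-L_k)+b_kL_k\big),
&\ip{\E A}{X_0}&=\frac1n\sum_ka_k(m_k-1),\nonumber\\
\ip{K}{\xh}&\le n-\sum_k(1-s_k)L_k+\sum_{\rm out}R_{ij}\xh_{ij},
&\ip{K}{X_0}&\ge n-\frac1{\mmin}\sum_{\rm in}R_{ij}.\label{eq:kern}
\end{align}
Substitute these into $0\le\ip{A+\lambda_nK}{\xh-X_0}$, which holds by
optimality. Using $a_k\le n$, $1-s_k\ge\nu_k$ and $\xh_{ij}\le1/\mmin$, we get
\[
\frac{\gamma}{n}\sum_kL_k\le\ip{\Xi}{\xh-X_0}+r+\frac{\lambda_0\bar R}{\pimin}.
\]
The lemma follows from \eqref{eq:frob} and $r\le1/\pimin$. \qed

\section{Proof of Proposition~\ref{prop:graph}}
\label{app:graph}
For real $u$ we have $e^{u-u^2/2}\le1+u+u^2/2$, because
\[
(1+u+u^2/2)\,e^{-u+u^2/2}\ge(1+u+u^2/2)(1-u+u^2/2)=1+u^4/4\ge1 .
\]
So every centered random variable $U$ of finite variance satisfies
\begin{equation}
\label{eq:self}
\E e^{U-U^2/2}\le1+\E U^2/2\le e^{\E U^2/2}.
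\end{equation}
Put $\theta=1/(2\sqrt g)$, $v_{ij}=\Xi_{ij}^2+\E\Xi_{ij}^2$ and
$V=\sum_{i<j}v_{ij}$. With $\zeta\sim N(0,I_n)$ independent of $A$, define
\[
H(x)=\sum_{i<j}\Big(\theta\,\Xi_{ij}x_ix_j-\frac{\theta^2}{2}v_{ij}x_i^2x_j^2\Big),
\qquad T=\E_\zeta\,e^{H(\zeta)} .
\]
By \eqref{eq:self} and the independence of the edges, $\E e^{H(x)}\le1$ for
every fixed $x\in\bR^n$. Therefore $\E T\le1$.

Now fix the graph. For any $y\in\bR^n$, a shift of the variable of integration
followed by Jensen's inequality gives
\[
\log T=\log\E_\zeta\,e^{H(\zeta+y)-\ip{y}{\zeta}-\|y\|^2/2}
\ge\E_\zeta H(\zeta+y)-\|y\|^2/2 .
\]
Given $G$ as in the proposition, average this over $y\sim N(0,G)$. Then
$\E\|y\|^2\le n$, and $x=\zeta+y$ has law $N(0,I_n+G)$. Thus for $i\ne j$,
\[
\E x_ix_j=G_{ij},\qquad
\E x_i^2x_j^2=(1+G_{ii})(1+G_{jj})+2G_{ij}^2\le6 .
\]
It follows that $\log T\ge\frac\theta2\ip{\Xi}{G}-3\theta^2V-\frac n2$, that
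is,
\begin{equation}
\label{eq:unif}
\ip{\Xi}{G}\le\frac{3V}{\sqrt g}+2\sqrt g\,(n+2\log T).
\end{equation}

Neither $V$ nor $T$ depends on $G$. We have $\E V=(n-1)g$, and
$\Var V\le\sum_{i<j}\E\Xi_{ij}^4\le ng/2$ because $|\Xi_{ij}|\le1$. By
Chebyshev's inequality, $V\le1.1\,ng$ except with probability $50/(ng)$. By
Markov's inequality, $\log T\le n/20$ except with probability $e^{-n/20}$.
When both hold, the right side of \eqref{eq:unif} is at most
$(3.3+2.2)\,n\sqrt g$. \qed

\section{Proof of Proposition~\ref{prop:cov}}
\label{app:cov}
First let $i,j\in C_k$. If $\Delta_k^2\ge d\sigma_k^2/2$, Jensen's inequality
gives
\begin{equation}
\label{eq:in}
\E R_{ij}\le1-e^{-\eta\E\|W_i-W_j\|^2}\le1-e^{-2\eta d\sigma_k^2}\le1-f(2\Delta_k).
\end{equation}
If $\Delta_k=0$, then $R_{ij}\le1=q_k$.

Next let $i\in C_k$ and $j\in C_\ell$ with $k\ne\ell$. Choose unit vectors
$u_{k\ell}=-u_{\ell k}$ with $\mu_\ell-\mu_k=d_{k\ell}u_{k\ell}$. Then
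\begin{equation}
\label{eq:proj}
\|Y_i-Y_j\|\ge\ip{Y_j-Y_i}{u_{k\ell}}
=d_{k\ell}-\ip{W_i}{u_{k\ell}}-\ip{W_j}{u_{\ell k}} .
\end{equation}
So $R_{ij}=0$ unless $\ip{W_i}{u_{k\ell}}>\Delta_k$ or
$\ip{W_j}{u_{\ell k}}>\Delta_\ell$. By Markov's inequality and \eqref{eq:subg}
with $v=\Delta_ku_{k\ell}/\psi_k^2$, the first event has probability at most
$e^{-\Delta_k^2/(2\psi_k^2)}\le q_k$. Likewise the second has probability at
most $q_\ell$. As $R_{ij}\le1$, we get $\E R_{ij}\le q_k+q_\ell$.

Summing over all pairs,
\[
\E\bar R\le2\sum_k\pi_kq_k+\sum_k\pi_k^2\big(1-f(2\Delta_k)\big).
\]
The variables $R_{ij}$ and $R_{i'j'}$ lie in $[0,1]$, so their covariance is at
most $1/4$. They are independent unless they share an index, which happens for
at most $4n^3$ quadruples. Hence $\Var\bar R\le1/n$. Finally,
$\sum_k\sqrt{m_k}\ge\sqrt n$ gives
\begin{equation}
\label{eq:slack}
2\pi_0-2\sum_k\pi_kq_k\ge\sqrt{2(\log\mmin)/n},
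\end{equation}
and Chebyshev's inequality completes the proof. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:thm}
Each of the following bounds holds with probability tending to one.
Proposition~\ref{prop:graph} with $G=\mmin\xh$ gives
$\pimin\ip{\Xi}{\xh}\le\frac{11}{2}\sqrt g$. The variable
$-\pimin\ip{\Xi}{X_0}$ is centered with variance at most
$4n^{-2}\sum_{i<j}\Var(A_{ij})\le2g/n$, so it is at most $\frac16\sqrt g$.
Since $g\ge9$, also $1\le\frac13\sqrt g$. Adding these,
\[
\pimin\ip{\Xi}{\xh-X_0}+1\le6\sqrt g .
\]
Insert this and Proposition~\ref{prop:cov} into Lemma~\ref{lem:det}. \qed

\section{Other readings of the original statement}
\label{app:conv}
The proof of Theorem~\ref{thm:main} is complete. This appendix treats the two
readings from Remark~\ref{rem:conv} that the proof of \citet{yan} does not
cover.

\subsection{The radii cannot be arbitrary}
\label{app:radii}
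Take $n$ divisible by four, two equal clusters, $W_i\sim N(0,I_d)$, $a_k=1$
and $b_k=b=10^4$. Put $\Delta_1=\Delta_2=\lambda_0=\Delta$,
$\eta=\Delta^{-4}$ and $d_{12}=\Delta^3$. As $\Delta\to\infty$ we have
$f(2\Delta)\to1$, $s_k\to0$ and $q_k\to0$. So we can fix $\Delta$ such that
$\gamma>0$ and $K_G$ times the right side of \eqref{eq:main} is below $1/8$
for large $n$, whatever the value of $d$.

For $i\ne j$, a Gaussian integral gives $\E K_{ij}\le(1+4\eta)^{-d/2}$. Fix
$d$ large. By the variance bound of Appendix~\ref{app:cov} applied to $K$,
with probability tending to one
$\lambda_n\ip{K}{\xh}\le2\lambda_0n^{-2}\sum_{i,j}K_{ij}\le1$. Let
$X_1\in\cF$ be the matrix of a partition into two classes, each containing
half of each cluster. Then $\ip{\E A}{X_1}\ge b/2$, and $\ip{\Xi}{X_1}\to0$ in
probability. Optimality, Proposition~\ref{prop:graph} and $g\le b$ give, with
probability tending to one,
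\[
b/2-1\le\ip{A+\lambda_nK}{\xh}\le2+b(L_1+L_2)/n+11\sqrt b .
\]
Hence $L_1+L_2\ge n/4$. The Cauchy--Schwarz inequality over the $n^2/2$
entries outside the diagonal blocks gives $\|\xh-X_0\|_F^2\ge1/8$, so the
bound fails.

\subsection{The moment definition of the sub-gaussian norm}
\label{app:mom}
\begin{proposition}
In Theorem~\ref{thm:main}, replace \eqref{eq:subg} by the assumption that
$(\E|\ip{W_i}{u}|^p)^{1/p}\le\psi_k\sqrt p$ for all $p\ge1$ and all unit
vectors $u$. If $\Delta_k^2\ge5d\psi_k^2$ for all $k$, or if all radii are
zero, then \eqref{eq:main} holds with its right side multiplied by $K_G$.
\end{proposition}

\begin{proof}
For zero radii $q_k=1$, and the proof above needs no tail bound. So let
$t_k=\Delta_k^2/\psi_k^2\ge5d$. Since $\sigma_k^2\le2\psi_k^2$,
\eqref{eq:in} still holds. Only the term $\sum_{\rm out}R_{ij}\xh_{ij}$ in
\eqref{eq:kern} needs a new estimate.

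Let $h_k(x)=\min\{1,\sqrt\eta\,(x-\Delta_k)_+\}$. On $[0,\infty)$ the function
$f$ is decreasing and $\sqrt\eta$-Lipschitz, so \eqref{eq:proj} gives
$R_{ij}\le h_k(\ip{W_i}{u_{k\ell}})+h_\ell(\ip{W_j}{u_{\ell k}})$. The matrix
$\xh$ is symmetric, with unit row sums and entries in $[0,1/\mmin]$. Therefore
\[
\sum_{\rm out}R_{ij}\xh_{ij}\le2\sum_iU_i,\qquad
U_i=\min\Big\{h_k(\|W_i\|),\
\sum_{\ell\ne k}\frac{\pi_\ell}{\pimin}h_k(\ip{W_i}{u_{k\ell}})\Big\}
\quad(i\in C_k).
\]
Put $\tau_k=\min\{1,\sqrt\eta\,\Delta_k\}$. If $x=(1+y)\Delta_k$ with $y>0$,
then $h_k(x)\le\tau_k\max\{1,y\}\le\tau_ke^{y/e}$. Thus for all real $x$,
\begin{equation}
\label{eq:h}
h_k(x)\le\tau_k|x/\Delta_k|^{t_k/e},\qquad
h_k(x)\le\tau_k\exp\big((x^2-\Delta_k^2)/(4e\psi_k^2)\big).
\end{equation}
The first bound gives $\E h_k(\ip{W_i}{u_{k\ell}})\le\tau_ke^{-t_k/(2e)}$.

To use the second, note that
$\log((2j)!/j!)\ge\int_j^{2j}\log x\,dx=j\log(4j/e)$. The power series of
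$\cosh$ then gives $\E\cosh\ip{v}{W_i}\le\exp(e\psi_k^2\|v\|^2/2)$. Following
\citet{hkz}, we average over a Gaussian $v$, here with covariance
$I_d/(2e\psi_k^2)$, and obtain $\E\exp(\|W_i\|^2/(4e\psi_k^2))\le2^{d/2}$. By
\eqref{eq:h}, $\E h_k(\|W_i\|)\le\tau_k2^{d/2}e^{-t_k/(4e)}$.

Multiply the two resulting bounds on $\E U_i$. Since $d\le t_k/5$ and
$\frac3{4e}-\frac{\log2}{10}>\frac15$,
\[
\E U_i\le\tau_k\sqrt{q_k/\pimin}\le\tau_k^2/4+q_k/\pimin .
\]
By concavity of $z\mapsto1-e^{-4z}$, we have
$(1-e^{-4})\tau_k^2\le1-f(2\Delta_k)$. So in Lemma~\ref{lem:det} we may
replace $\bar R$ by
$n^{-2}\sum_{\rm in}R_{ij}+2\pimin n^{-1}\sum_iU_i$, whose mean is at most
\[
2\sum_k\pi_kq_k+1.51\sum_k\pi_k^2\big(1-f(2\Delta_k)\big).
\]
Its variance is $O(1/n)$, by the count in Appendix~\ref{app:cov} and because
the $U_i\in[0,1]$ are independent. The slack \eqref{eq:slack} absorbs the
fluctuation, and we conclude as in Appendix~\ref{app:thm}, using the classical
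bound $K_G\ge\pi/2>1.51$ \citep[see][]{pisier}.
\end{proof}

\end{document}
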